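# THE WORST-CASE PRICE OF OVERCONFIDENCE IN INFORMATION-GAIN QUESTIONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A controller that selects binary questions by expected information gain must assume an error rate for the answers, and that rate is rarely known. We determine what a wrong assumption can cost. Consider a pool of $n$ candidates that contains the target, with a uniform prior; different candidates may make identical predictions. Answers are wrong independently with a fixed probability $\eta\in(0,1/2)$, while the controller assumes a fixed rate $\beta\in(0,1/2)$. Let $\theta=\ln\frac{1-\eta}{\eta}\big/\ln\frac{1-\beta}{\beta}$. We prove that the worst-case ratio between the budget of greedy information gain and the optimal budget for identifying the target's predictions is
$$n^{\max\{0,\,1-\theta\}+o(1)}.$$
Calibration is therefore a sharp threshold. If $\beta\ge\eta$, the greedy rule is within a polylogarithmic factor of optimal on every pool. If $\beta<\eta$ by any fixed amount, then for each $\varepsilon>0$ there are pools that can be resolved with polylogarithmically many questions but on which the rule needs $n^{1-\theta-\varepsilon}$. The lower bound holds for every tie-breaking rule. It also holds for reachability questions about DAGs, with or without uniform exploration. The upper bound extends to history-dependent errors of probability at most $\eta$, and yields a logarithmically competitive controller that does not need to know $\eta$.

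## 1 INTRODUCTION

Many reasoning systems keep a posterior over competing hypotheses and ask the question with the largest expected information gain. The answers may come from a user, an experiment or a language model. To compute the posterior and the gain, the system must commit to a number that says how often an answer is wrong.

Active Hypothesis Analysis (AHA; Anonymous, 2027) shows the difficulty. Its concentration theorem requires the assumed error rate to equal the true one, and the query coverage that the theorem needs is guaranteed through random exploration. Its experiments credit the gain to information-driven selection. They fix the assumed rate at $0.1$ for six models whose measured error on isolated questions ranges from $0.141$ to $0.376$. The authors note this mismatch and do not analyze it. It raises a basic question: *how much of the value of information-gain selection survives when the controller trusts its answers too much?*

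There are two reasons to expect little harm from mild overconfidence. First, the greedy rule tends to correct itself. A wrong answer that boosts a small set of candidates makes the same question more balanced, which encourages the controller to ask it again. Second, a perfectly balanced question raises the target's log-posterior by $1+(1-\eta)\log_2(1-\beta)+\eta\log_2\beta$ bits on average, and this remains positive when $\beta$ is somewhat below $\eta$.

**What we find and why it matters.** In the worst case there is no safety margin. For every $\beta<\eta$, independent errors can keep the controller occupied with a succession of wrong hypotheses. The questions spent on one group of wrong hypotheses generate the errors that promote the next group. This continues for polynomially many rounds on pools that another procedure resolves in polylogarithmically many. Overestimating the noise costs at most a logarithmic factor. A designer who is unsure of the error rate should therefore round it up.

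**Contributions.** **(1)** We determine the exact worst-case exponent for every fixed pair $(\beta,\eta)$, for pools in which candidates may share predictions (Theorem 1). **(2)** We bound the greedy budget on every pool under bounded, history-dependent noise, without coverage or geometric assumptions (Theorem 2). **(3)** We construct matching hard pools under independent noise (Theorem 3). This is the main technical contribution. **(4)** We derive a controller that needs no noise estimate (Corollary 1).

## 2 RELATED WORK: GREEDY QUESTIONS AND MISMATCHED LIKELIHOODS

**Information-seeking language models.** Expected information gain goes back to Lindley (1956). It guides question selection in LIPS (Grand et al., 2024), BALAR (Echarghaoui et al., 2026) and AHA. We analyze the selection rule, so our results do not depend on what produces the answers.

**Guarantees under a correct model.** Without noise and with a uniform prior, greedy splitting is within a logarithmic factor of optimal (Kosaraju et al., 1999; Dasgupta, 2004). Li et al. (2020) give the tight ratio. With a known noise model, Chen et al. (2015) bound the information that the greedy rule collects, and Gan et al. (2021) give approximation algorithms based on repeating tests. Golovin et al. (2010) show that greedily gathering information about a *class label* can be polynomially suboptimal. That failure comes from the objective and occurs without noise. The failure studied here disappears when the same rule is given the right error rate.

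**Conservative updates.** The closest work is Nowak (2011). Following Burnashev & Zigangirov (1974), he studies the posterior odds against the target and shows that they form a supermartingale when $\beta\ge\eta$. For $\beta>\eta$ he obtains exponential convergence for a randomized modification of the greedy rule under a neighborliness condition. Karp & Kleinberg (2007) also use conservative updates. Price & Zhou (2023) give a different algorithm that is logarithmically competitive for agnostic active learning. Our upper bound builds on the odds supermartingale. We know of no earlier result showing that $\beta\ge\eta$ is necessary for a subpolynomial ratio, or quantifying the worst-case ratio when it fails.

**Misspecification.** Shayevitz & Feder (2011) derive achievable rates for posterior matching over a mismatched channel. Sloman et al. (2022) find in simulations that assuming more noise makes Bayesian adaptive design more robust. Theorem 1 establishes a related asymmetry for query complexity.

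## 3 PRELIMINARIES: IDENTIFICATION WITH AN ASSUMED ERROR RATE

**Pools and checks.** An instance consists of a pool of $n$ candidates and a finite set $\mathcal Q$ of binary checks. Candidate $G$ predicts the answer $G(q)\in\{0,1\}$ to check $q$. Its *signature* is the vector $(G(q))_{q\in\mathcal Q}$. One candidate $G^\star$ is the target, and the task is to identify its signature. We assume that there are at least two signatures.

The prior is uniform on candidates. Candidates may share a signature, as distinct DAGs with the same reachability relation do. Equivalently, the prior on signatures is any distribution whose masses are multiples of $1/n$.

**Assumption 1 (Response noise).** *Fix $0<\eta<1/2$. Under* bounded noise, *given the history and the selected check $q$, the answer differs from $G^\star(q)$ with probability at most $\eta$. Under* independent noise, *this probability is exactly $\eta$.*

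The controller assumes an error rate $0<\beta<1/2$. Put
$$\omega=\frac{1-\beta}{\beta},\qquad \theta=\frac{\ln((1-\eta)/\eta)}{\ln\omega}. \tag{1}$$
The controller is *overconfident* when $\beta<\eta$, that is, when $\theta<1$. Implicit constants may depend on $\beta$, $\eta$ and, where it appears, $\varepsilon$.

**Definition 1 (Optimal budget).** *$\mathrm{OPT}_\eta$ is the least number of rounds in which some randomized adaptive procedure finds the target's signature with probability at least $3/4$, for every target, under independent noise. $\mathrm{OPT}_0$ is the same quantity without noise.*

Noise can be simulated, so $\mathrm{OPT}_0\le\mathrm{OPT}_\eta$. Also $1\le\mathrm{OPT}_0<n$.

## 4 INFORMATION-GAIN QUESTIONING

**Select, ask, update.** Let $\pi$ be the controller's posterior, $\pi(q)$ the mass of the candidates that predict $1$ on $q$, and $h$ the binary entropy. The information gain that the controller computes is
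$$\mathrm{IG}(q)=h\big(\beta+(1-2\beta)\pi(q)\big)-h(\beta). \tag{2}$$

**Algorithm 1** Greedy information gain at level $\beta$

```
Set π to the uniform distribution on the pool
for each round of the budget do
    choose q in argmax IG(q); ask q and receive y
    multiply π(G) by 1−β if G(q) = y and by β otherwise; normalize
end for
return a candidate that maximizes π
```

This is the AHA controller without its exploration branch. Exploration is covered by Theorem 2 and Corollary 2. Ties may be broken by any rule that depends on the observed history and on private randomness.

**Weights and balance.** For the analysis, put $w(G)=\pi(G)/\pi(G^\star)$ and extend $w$ additively to sets. All weights start at $1$. Each round multiplies the weights of the candidates that disagree with the target on the check by $\omega$ if the answer is wrong, and by $1/\omega$ if it is right. The other weights do not change.

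Identify a check with the set of candidates that predict $1$, and define
$$\mathrm{bal}(q)=\min\{w(q),w(q^c)\},\qquad s(q)=w(q)\,w(q^c).$$
Eq. (2) is a strictly increasing function of $\min\{\pi(q),1-\pi(q)\}$. Hence $\mathrm{IG}$, $\mathrm{bal}$ and $s$ have the same maximizers.

**Worked example.** With $\beta=0.1$, the isolated-question errors reported for AHA give values of $\theta$ from $0.23$ to $0.82$. Treating them as per-response error rates and taking a majority of three independent responses gives values from $0.35$ to $1.30$. Four of the six models would still have $\theta<1$.

## 5 ANALYSIS: A THRESHOLD AT CALIBRATION

### 5.1 The exact exponent

**Definition 2 (Worst-case ratio).** *$T_{\rm IG}$ is the least budget at which Algorithm 1 returns the right signature with probability at least $3/4$ under independent noise, for every target and tie-breaking rule. $\mathcal R(n)$ is the supremum of $T_{\rm IG}/\mathrm{OPT}_\eta$ over instances with at most $n$ candidates, with repeated signatures allowed.*

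**Theorem 1 (Price of overconfidence).** *For all fixed $\beta,\eta\in(0,1/2)$,*
$$\lim_{n\to\infty}\frac{\ln\mathcal R(n)}{\ln n}=\max\{0,\,1-\theta\}. \tag{3}$$

The theorem follows from the next two results. All proofs are in Appendix A.

### 5.2 A guarantee for every pool

Consider any adaptive way of choosing checks. Call a round *greedy* if its check maximizes Eq. (2) for the level-$\beta$ posterior computed from all earlier answers.

**Theorem 2 (Budget under bounded noise).** *Assume bounded noise. Let $0<\alpha\le1$ with $\alpha<\theta$, and put $\gamma=1-\eta\omega^{\alpha}-(1-\eta)\omega^{-\alpha}$, which is positive. Let $0<\delta<1$. With probability at least $1-\delta$, the candidates with a wrong signature have total weight less than $\delta$ at every time by which there have been at least*
$$N=\frac3\gamma\,n^{1-\alpha}\,(8\,\mathrm{OPT}_0)^{\alpha}\,\ln\frac{4n}{\delta} \tag{4}$$
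*greedy rounds. The other rounds may be arbitrary. A suitable choice of $\alpha$ gives*
$$N=\begin{cases}O\big(\mathrm{OPT}_0\ln(n/\delta)\big)&\text{if }\theta>1,\\[2pt] O\big(n^{1-\theta}\,\mathrm{OPT}_0^{\,\theta}\,\ln n\,\ln(n/\delta)\big)&\text{if }\theta\le1.\end{cases} \tag{5}$$

Up to logarithms, the overconfident bound is a weighted geometric mean of the optimal budget and the cost $n$ of eliminating candidates one by one. Since the theorem tolerates arbitrary extra rounds, several assumed rates can share one transcript.

**Corollary 1 (No noise estimate is needed).** *In round $2^{j-1}(2i+1)$, for $j\ge1$ and $i\ge0$, ask a greedy check at level $\beta_j=\frac12-2^{-j-1}$. Return a candidate with the fewest disagreements with the answers. Under bounded noise with any fixed, unknown $\eta<1/2$, this finds the right signature with probability at least $1-\delta$ after $O(\mathrm{OPT}_0\ln(n/\delta))$ rounds. The constant depends only on $\eta$.*

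### 5.3 Any overconfidence can stall the controller

**Theorem 3 (Hard pools).** *Fix $0<\beta<\eta<1/2$ and $0<\varepsilon<1-\theta$, and assume independent noise. There is a sequence of instances, with repeated signatures, whose sizes satisfy $n_D\to\infty$ and $\ln n_{D+1}/\ln n_D\to1$. The instance of size $n=n_D$ has at most $n$ checks and the following properties.*

1. *$\mathrm{OPT}_\eta\le(\ln n)^{4/\varepsilon+5}$.*
2. *There is a set $\mathcal H$ of $n^{1-o(1)}$ candidates with pairwise distinct signatures such that, for every target in $\mathcal H$ and every tie-breaking rule, with probability at least $1-3/n$, none of the first $n^{1-\theta-\varepsilon}$ checks of Algorithm 1 separates two members of $\mathcal H$.*

The failure lies in the questions asked, so changing the final decision rule cannot repair it.

**Corollary 2 (DAGs and exploration).** *These instances can be realized by $n$ distinct DAGs on $O(n^2)$ variables, with all directed reachability questions as checks. Property 2 then holds with probability at least $1-4/n$ even if each round uses a uniformly random check with any fixed probability.*

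## 6 CONSTRUCTION: HOW CAN INDEPENDENT ERRORS SUSTAIN A WRONG BELIEF?

### 6.1 Design of the pool

**Parameters.** Let $D$ be a large integer and set
$$L=\Big\lceil\tfrac4\varepsilon\log_\omega D\Big\rceil,\quad m=\lfloor\omega^{L-1/2}\rfloor,\quad J=D^2,\quad k=\lceil m^\theta J\rceil,$$
$$r=9L,\quad \Lambda=m^{r+3},\quad T=\lfloor(m/k)^{rD}\rfloor.$$
As $D\to\infty$,
$$\omega^{1/3}m\le\omega^L\le\omega^{2/3}m,\qquad k=\Theta(m^{\theta+\varepsilon/2})=o(m),\qquad J^2=o(m). \tag{6}$$

**Labels.** Take an alphabet $\Sigma$ of $mJ^2$ letters. For each $i\in[k]$, give $J^2$ letters the label $\mathsf U_i$, give $J^2$ letters the label $\mathsf V_{i0}$, and give one letter each the labels $\mathsf V_{i1},\dots,\mathsf V_{iJ}$. The remaining letters have label $\mathsf F$.

**Candidates.** The pool consists of one candidate $G^\circ$ and groups numbered $1,\dots,2T$. Group $t$ contains all tuples
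$$(x;\,a_{t-D},\dots,a_{t-1}),\qquad x\in\Sigma^r,\qquad a_e\in\begin{cases}[k]^r&\text{if }e\ge1,\\ [\Lambda]&\text{if }e\le0.\end{cases}$$
The *$t$-word* of this candidate is the string of labels of $x$. For $\max\{1,t-D\}\le e<t$, its *$e$-word* is $a_e$, with each entry $i$ read as $\mathsf U_i$. Thus the candidates that have a $t$-word are those in groups $t,\dots,t+D$. Coordinates with $e\le0$ only add multiplicity to the first $D$ groups.

**Checks.** For $1\le t\le2T+D$, let $K_t$ be the union of the groups numbered at most $t$. Each $K_t$ is a check.

A *stage* is a pair $(t,v)$ with $t\in[2T]$ and $v\in[k]^\ell$ for some $0\le\ell<r$. For a label $\chi$, let $[t,v,\chi]$ be the set of candidates whose $t$-word begins with $\mathsf U_{v_1}\cdots\mathsf U_{v_\ell}\,\chi$. The stage has the following checks, for $i\in[k]$ and $j\in[J]$:
$$B(t,v,i)=[t,v,\mathsf U_i]\cup\bigcup_{j'=0}^{J}[t,v,\mathsf V_{ij'}], \tag{7}$$
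$$C(t,v,i,j)=\big(K_{t+D}\setminus B(t,v,i)\big)\cup[t,v,\mathsf V_{i0}]\cup[t,v,\mathsf V_{ij}]. \tag{8}$$
No check contains $G^\circ$.

### 6.2 Why the controller stalls

This subsection is informal. The proof is in Appendices A.3–A.7.

**Errors select a winner.** During stage $(t,v)$, each of the $k$ checks $B$ covers about a $2/m$ share of the surviving mass of group $t$. The controller tries them in turn. With probability about $m^{-\theta}$, errors boost a given one by a factor $m$. Since $k\gg m^\theta$, one of them is boosted. Its checks $C$ then become the most balanced, and correct answers to them remove its rivals.

**Later groups gain mass.** Each of the next $D$ groups is spread evenly over the $k$ possible winners. It keeps a $1/k$ share of its members at about $m$ times their former weight, so its mass grows by about $m/k\approx m^{1-\theta}$. After $rD$ stages it has gained a factor of about $T$. This is enough to compete with all the untouched groups together, and it takes its turn as the leading group. With a calibrated controller, $k$ would have to exceed $m$ and there would be no gain.

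**The process survives rare events.** The run is polynomially long, so very unlikely error sequences will occur. The label $\mathsf V_{i0}$ makes the controller prefer $B$ to $C$ until the boost is complete. The $J$ versions of $C$ push the rivals down by a superpolynomial factor, from which they do not recover.

**Limitations.** The results are asymptotic and worst-case, and do not predict failure on pools as small as the eight candidates used by AHA. The hard pools repeat signatures. We do not know whether the exponent is the same when all signatures are distinct and equally likely. The DAGs in Corollary 2 do not form one Markov equivalence class. We study identification of a candidate, which is a different task from deciding entailment.

## 7 CONCLUSION

For binary checks with fixed error rates, on pools that may repeat signatures, greedy information gain has a subpolynomial worst-case ratio exactly when it does not underestimate the noise. When it does, the ratio of true to assumed log-odds determines the exponent of the loss. A conservative error rate avoids this loss, and so does interleaving several assumed rates.

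## A FULL PROOFS

We use Ville's inequality: a nonnegative supermartingale that starts at $x$ ever reaches $y>0$ with probability at most $x/y$.

### A.1 A balanced check exists

The following is a randomized form of the standard majority-answer argument (Hegedűs, 1995; Dasgupta, 2004). Let $W_\sigma$ be the total weight of signature $\sigma$. Put $W=\sum_\sigma W_\sigma$ and $W_{\max}=\max_\sigma W_\sigma$.

**Lemma 1.** *For any positive weights, $\max_q\mathrm{bal}(q)\ge(W-W_{\max})/(4\,\mathrm{OPT}_0)$.*

*Proof.* Run an optimal noiseless procedure, answering each check with the prediction of its heavier side. Let $\nu(\sigma)$ be the probability that it outputs $\sigma$. Let $p(\sigma)$ be the probability that $\sigma$ disagrees with at least one answer.

If $\sigma$ agrees with every answer, the run coincides with the run on target $\sigma$. Hence $\nu(\sigma)+p(\sigma)\ge3/4$. At most one signature has $\nu(\sigma)>1/2$, and all others have $p(\sigma)\ge1/4$. Each answer contradicts weight at most $\max_q\mathrm{bal}(q)$. Therefore
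$$\tfrac14(W-W_{\max})\le\sum_\sigma p(\sigma)W_\sigma\le\mathrm{OPT}_0\cdot\max_q\mathrm{bal}(q).\qquad\square$$

### A.2 The upper bound

*Proof of Theorem 2.* We use fractional powers of the odds, a device familiar from error-exponent bounds (Gallager, 1965). The function $\alpha\mapsto1-\eta\omega^\alpha-(1-\eta)\omega^{-\alpha}$ is strictly concave and vanishes at $0$ and $\theta$. Thus $\gamma>0$.

With sums and maxima taken over wrong signatures, put
$$Z=\sum W_\sigma,\qquad\Phi=\sum W_\sigma^\alpha,\qquad\Psi=\Phi-\max W_\sigma^\alpha.$$
Let $E$ be the set of candidates that disagree with the target on the current check. For a signature in $E$, the conditional expectation of the next value of $W_\sigma^\alpha$ is at most $(1-\gamma)W_\sigma^\alpha$. Other signatures do not change. Since $x\mapsto x^\alpha$ is subadditive, $\Phi$ decreases in expectation by at least $\gamma\,w(E)^\alpha$.

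Deleting one fixed term from $\Phi$ leaves a supermartingale, and $\Psi$ is the minimum of these. So $\Phi$ and $\Psi$ are supermartingales under any choice of checks. Both start at most $n$.

Put $\kappa=8\,\mathrm{OPT}_0$ and $\rho=\gamma\kappa^{-\alpha}n^{\alpha-1}<1$. In a greedy round, Lemma 1 gives
$$w(E)\ge2(W-W_{\max})/\kappa. \tag{9}$$
We divide the greedy rounds into two types.

*Type 1: $w(E)\ge Z/\kappa$.* By concavity, $\Phi\le n^{1-\alpha}Z^\alpha$. So $\Phi$ decreases in expectation by at least $\rho\Phi$.

*Type 2: $w(E)<Z/\kappa$.* By (9), $W-W_{\max}<Z/2$. The heaviest signature is therefore wrong and has weight above $Z/2$, so it lies outside $E$. Deleting its term shows that $\Psi$ decreases in expectation by at least $\gamma\,w(E)^\alpha$. This is at least $\rho\Psi$, by (9) and the bound $\Psi\le n^{1-\alpha}(W-W_{\max})^\alpha$. Moreover $W-W_{\max}\ge w(G^\star)=1$, so just before the round
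$$\Psi\ge w(E)^\alpha\ge\frac1{4n}. \tag{10}$$

Let $N_1$ and $N_2$ count the rounds of each type so far. The type is determined before the answer arrives. Hence $\Phi(1-\rho)^{-N_1}$ and $\Psi(1-\rho)^{-N_2}$ are supermartingales. With probability at least $1-\delta$, both stay below $2n/\delta$ forever.

On this event, (10) gives $N_2\le1+\rho^{-1}\ln(8n^2/\delta)$ at all times. Once $N_1+N_2\ge3\rho^{-1}\ln(4n/\delta)=N$, we therefore have $N_1\ge\rho^{-1}\ln(2n/\delta^2)$. Then $\Phi<\delta$, and so $Z\le\Phi^{1/\alpha}<\delta$.

For (5), take $\alpha=1$ if $\theta>1$. Otherwise take $\alpha=\theta(1-1/\ln(4n))\ge\theta/2$. Then $n^{1-\alpha}\le e\,n^{1-\theta}$, and concavity gives $\gamma=\Omega(1/\ln n)$. $\square$

*Proof of Corollary 1.* Fix the least $j$ with $\beta_j>\eta$. One round in every $2^j$ is greedy at level $\beta_j$. Apply Theorem 2 at that level. When the wrong candidates have total weight below $1$, each of them has strictly more disagreements than the target. $\square$

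### A.3 Size and optimal budget of the hard pool

From here on we use the instance of Section 6, with $D$ sufficiently large.

Group 1 has $|\Sigma|^r\Lambda^D$ members, and groups $2,\dots,D$ are smaller. The later groups together have at most $2T|\Sigma|^rk^{rD}\le2|\Sigma|^rm^{rD}$ members. Hence
$$\ln n=(1+o(1))\,rD\ln m=\Theta(D\ln^2D)=o(J),\qquad T=n^{1-\theta-\varepsilon/2+o(1)}. \tag{11}$$
This also gives $\ln n_{D+1}/\ln n_D\to1$. There are $O(Tk^rJ)=Tn^{o(1)}\le n$ checks.

Without noise, a binary search with the checks $K_t$ finds the target's group or shows that the target is $G^\circ$. Suppose next that the target's $e$-word is known to begin with $\mathsf U_{v_1}\cdots\mathsf U_{v_\ell}$. The $k(J+1)$ checks of stage $(e,v)$ reveal the next label, as follows.

- If no $B(e,v,i)$ contains the target, the label is $\mathsf F$.
- If $B(e,v,i)$ contains it, the label is $\mathsf U_i$, $\mathsf V_{i0}$ or $\mathsf V_{ij}$ according as none, all, or only the $j$-th of the checks $C(e,v,i,\cdot)$ contain it.

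We can thus read each word to its end or to its first label that is not a $\mathsf U$. By (7) and (8), these data determine the signature. This takes $O(\ln T+DrkJ)$ checks, which is at most $D^{4/\varepsilon+4}$. Repeating each check $O(\ln D)$ times and taking majorities handles the noise. Since $D\le\ln n$, property 1 of Theorem 3 follows.

Let $\mathcal H$ consist of $G^\circ$ and, in each group $t>T+D$, one candidate for each value of $(a_{t-D},\dots,a_{t-1})$. The procedure above tells these apart, and $|\mathcal H|>(T-D)k^{rD}=n^{1-o(1)}$.

### A.4 Stages of a run and a good event

Until Appendix A.7, the target is $G^\circ$. A wrong answer then multiplies the weights inside the check by $\omega$, and a right answer divides them by $\omega$.

**The current stage.** The run starts in stage $(1,\varnothing)$. While $(t,v)$ is current, write $B_i=B(t,v,i)$ and $C_{ij}=C(t,v,i,j)$, and call these the *own checks*. Let $b_i$ be the number of wrong answers minus the number of right answers to $B_i$ since the stage began. Define $c_{ij}$ in the same way for $C_{ij}$. Put $c_i=\sum_jc_{ij}$ and $c=\sum_ic_i$.

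The stage ends when some $c_i$ reaches $-J$, and this $i$ is its *winner*. The next stage is $(t,vi)$, or $(t+1,\varnothing)$ if $vi$ has length $r$. The stages with first coordinate $t$ form *epoch $t$*. We consider only the first $T$ rounds, so $t\le T$.

**Four kinds of candidates.** During stage $(t,v)$ we use the following partition.

- The *outside* $O$ consists of $G^\circ$ and the groups numbered above $t+D$.
- The *live set* $A$ consists of the members of groups $t,\dots,t+D$ whose words carry the winner's $\mathsf U$-label at every completed stage for which they have a word. Partition $A$ into sets $U_i$, $V_{ij}$ $(0\le j\le J)$ and $F$ according to the next label of the $t$-word. Only the sets $U_i$ meet groups other than $t$.
- The *remains* $R$ are empty in the first stage. Afterwards they are defined from the previous stage and its winner $i$. They consist of that stage's $V_{i1}\cup\dots\cup V_{iJ}$ and, if $v=\varnothing$, the part of its $U_i$ in group $t-1$.
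- All other candidates are *discarded*.

Put $\Omega=A\cup R\cup O$.

**Lucky indices.** Generate the errors in advance. Each stage and each $i\in[k]$ receive two independent sequences of Bernoulli$(\eta)$ variables. While the stage is current, the first sequence supplies the successive errors on $B_i$, and the second supplies those on $C_{i1},\dots,C_{iJ}$ together. One further sequence supplies all other errors. This reproduces independent noise.

Each sequence defines a walk from $0$ that steps up on an error and down otherwise. Call $i$ *lucky* for the stage if its first walk reaches $L$ before $-1$ and its second walk never exceeds $0$.

**Lemma 2 (Good event).** *With probability at least $1-3/n$, all of the following hold.*

- *(E1) No weight ever exceeds $n^{2/\theta}$.*
- *(E2) Once a weight is at most $\omega^{-J/2}$, it never again exceeds $n^{2/\theta}\omega^{-J/2}$.*
- *(E3) Every stage has a lucky index.*

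*Proof.* Since $\eta\omega^\theta+(1-\eta)\omega^{-\theta}=1$, each $w(G)^\theta$ is a martingale. Apply Ville's inequality from time $0$, and again from the first time that $w(G)\le\omega^{-J/2}$. A union bound over candidates shows that (E1) and (E2) each fail with probability at most $1/n$.

Put $\mu=\eta/(1-\eta)=\omega^{-\theta}$. By the gambler's ruin formula, an index is lucky with probability
$$\frac{\mu^{-1}-1}{\mu^{-L-1}-1}\,(1-\mu)\ \ge\ (1-\mu)^2\mu^L\ \ge\ (1-\mu)^2(\omega m)^{-\theta}.$$
The $k\ge m^\theta J$ indices are independent, and there are at most $n$ stages. So (E3) fails with probability at most $n\exp(-(1-\mu)^2\mu J)$. By (11), this is at most $1/n$. $\square$

We work on this event from now on. Appendices A.5 and A.6 are deterministic.

### A.5 The start of a stage

Say that a stage *starts properly* if the following hold when it begins.

- (P1) No check asked so far meets $O$.
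- (P2) Each completed stage multiplied the weights in its winning set $U_i$ by a common factor of at least $\omega^L$.
- (P3) Each discarded candidate has had weight at most $\omega^{-J/2}$ at some time.

The first stage starts properly. Let $P$ be the part of $A$ outside group $t$.

**Lemma 3 (Initial weights).** *Suppose that stage $(t,v)$ starts properly. At that time, live candidates in the same group have equal weights. Define $u_0$ and $p$ by $w(A\setminus P)=mu_0$ and $w(P)=kpu_0$. Then*
$$p\le2m^{-3},\qquad w(O)\le u_0/m,\qquad T\le u_0. \tag{12}$$

*Proof.* For $1\le e<t$, let $X_e$ be the product of the factors in (P2) over epoch $e$. By (6) and $r=9L$,
$$X_e\ge(\omega^{1/3}m)^r=\omega^{3L}m^r\ge\Lambda.$$
Put $X_e=\Lambda$ for $e\le0$. Let $\ell=|v|$, and let $X\ge m^\ell$ be the product of the factors so far in epoch $t$.

By (P1), a candidate has weight $1$ until it leaves $O$. A live candidate has been in the winning set of every stage completed since then. This proves the claim about equal weights.

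Counting live candidates gives
$$mu_0=|\Sigma|^rm^{-\ell}X\prod_{e=t-D}^{t-1}X_e\ \ge\ |\Sigma|^r\Lambda^D.$$
For $1\le d\le D$, the live part of group $t+d$ has weight
$$|\Sigma|^rk^{rd-\ell}X\prod_{e=t+d-D}^{t-1}X_e.$$
Since $\ell+1\le r$,
$$p\le\sum_{d\ge1}k^{rd}(m/k)^{\ell+1}\Lambda^{-d}\le\sum_{d\ge1}m^{-3d}\le2m^{-3}.$$
Finally, both $T$ and $w(O)=|O|$ are at most $3|\Sigma|^rm^{rD}$, while $u_0\ge|\Sigma|^rm^{rD+3D-1}$. $\square$

The *trace* of a check is its intersection with $\Omega$. A *remains check* is one whose trace lies in $R$. A check is *minor* if its trace, or the complement of its trace in $\Omega$, lies in $Y\cup P\cup O$, where $Y$ is a subset of some $U_i\setminus P$ containing at most a $3/m$ fraction of it.

**Lemma 4 (Other checks).** *Every check other than the own checks is a remains check or is minor. The set $R$ is covered by at most $J$ remains checks.*

*Proof.* If $e<t$, then $K_e$ is a remains check. If $e\ge t$, the complement of its trace lies in $P\cup O$, so it is minor. Now consider the checks of a stage $(e,v')\ne(t,v)$.

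*Suppose that $e>t$, or that $e=t$ and $v'$ extends $v$.* If $e>t$, the trace of $B(e,v',i')$ lies in $P\cup O$. If $e=t$, it lies in one $U_i$, and within group $t$ it restricts a later letter to $2J^2+J$ of its $mJ^2$ values. In both cases the trace lies in a set $Y\cup P\cup O$ of the required form. The complement of $C(e,v',i',j)$ lies in $B(e,v',i')\cup O$. So all these checks are minor.

*Suppose otherwise.* Then $e<t$, or else $e=t$ and $v\ne\varnothing$. In either case the members of $\Omega$ that have an $e$-word are exactly those of $\Omega\cap K_{e+D}$. Their $e$-words carry the winners' $\mathsf U$-labels at all completed stages of epoch $e$, with one exception: at the stage completed last, a member of $R$ may carry $\mathsf V_{ij}$ in place of the winning $\mathsf U_i$.

If $v'i'$ is a prefix of the string of winners of epoch $e$, then $B(e,v',i')$ has the same trace as $K_{e+D}$, and each $C(e,v',i',j)$ has its trace in $R$. If it is not, then $B(e,v',i')$ has empty trace, and each $C(e,v',i',j)$ has the same trace as $K_{e+D}$. The checks $K$ were classified above.

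For the last claim, if $v=\varnothing$ then $R$ is empty or is covered by $K_{t-1}$. Otherwise $R$ is covered by the $J$ checks $C$ of the previous winner. $\square$

### A.6 One stage

**Lemma 5 (Stage lemma).** *Suppose that a stage starts properly. Then, within the first $T$ rounds of the run, only own checks and remains checks are asked during that stage. If it ends, the next stage starts properly.*

*Proof.* **Removing the discarded candidates.** By (P3) and (E2), the discarded candidates have total weight at most $n^{1+2/\theta}\omega^{-J/2}$. By (E1), the whole pool has weight at most $n^{1+2/\theta}$. By (11), the product of these bounds tends to $0$. Restricting to $\Omega$ therefore lowers each value of $\mathrm{bal}$ and of $s$ by at most $1$.

From now on we restrict all checks and their complements to $\Omega$. *The check asked is then within $1$ of the maximum of $\mathrm{bal}$, and within $1$ of the maximum of $s$.*

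**Weights.** Suppose that only own checks and remains checks have been asked so far in this stage. Put $u=u_0\omega^{c}$. By (7), (8) and Lemma 3, for $j\ge1$,
$$w(U_i)=(1+p)\,u\,\omega^{b_i-c_i},\qquad w(V_{i0})=u\,\omega^{b_i},\qquad w(V_{ij})=J^{-2}u\,\omega^{b_i-c_i+c_{ij}}. \tag{13}$$
Also $w(F)=(m-2k-k/J)u=(1-o(1))mu$.

Put $z_i=w(B_i)$ for $i\in[k]$. Let $z_0$ be the largest weight of a remains check, or $0$ if there is none. By Lemma 4, $w(R)\le Jz_0$. Say that $B_i$ and the checks $C_{ij}$ have *index* $i$, and that remains checks have index $0$.

A check of index $a$ changes none of the ratios $z_0/u,\dots,z_k/u$ except $z_a/u$. Indeed, $R,B_1,\dots,B_k$ are disjoint, and $C_{ij}$ scales $u$, $R$ and every $B_{i'}$ with $i'\ne i$ by the same factor.

**Balances.** Since $F$ lies outside every $B_i$ and every remains check, for each $a\in\{0,\dots,k\}$
$$\text{some check has balance at least }\min\{z_a,\,mu/2\}. \tag{14}$$
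In the other direction, $\mathrm{bal}(B_i)\le z_i$ and $\mathrm{bal}(C_{ij})\le z_i+w(O)$. A remains check has balance at most $z_0$.

Put $M=\max_iw(U_i)$. Then $w(P)\le kpM\le M/m$. The members of $U_i\setminus P$ have equal weights, so
$$\text{every minor check has balance at most }4M/m+w(O). \tag{15}$$

Put $S_i=(A\cup R)\setminus B_i$ and $U_{ij}=B_i\setminus C_{ij}$, so that $U_{ij}\supseteq U_i$. The four sets $U_{ij}$, $V_{i0}\cup V_{ij}$, $S_i$ and $O$ partition $\Omega$. The check $B_i$ is the union of the first two, and $C_{ij}$ is the union of the middle two. Expanding the products gives
$$s(B_i)-s(C_{ij})=\big(w(S_i)-w(U_{ij})\big)\big(w(V_{i0})+w(V_{ij})-w(O)\big). \tag{16}$$

**Invariants.** Call $i$ *quiet* if $w(U_{ij})\le\omega^{1/6}w(V_{i0})$ for every $j\in[J]$. By (13), this depends only on $c_{i1},\dots,c_{iJ}$. It implies $\omega^{-c_i}\le\omega^{1/6}$, and hence $c_i\ge0$.

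Fix a lucky index $i^\circ$. We show by induction that the following hold after $\tau$ rounds of the stage.

- (I1) At most one of $z_0/u,\dots,z_k/u$ exceeds $3+\tau/u_0$. By (12), this threshold is at most $4$.
- (I2) Each $i\in[k]$ is quiet or has $b_i\ge L$.
- (I3) Either $0\le b_{i^\circ}<L$ and no $C_{i^\circ j}$ has been asked, or $b_{i^\circ}=L$ and $c_{i^\circ}\le0$.

Initially $z_i=(2+p+1/J)u\le3u$ and $w(U_{ij})\le(1+p+1/J)u$ for all $i\in[k]$, so the invariants hold. Assume that they hold and that the stage has not ended. We examine the next round.

**Case A: every $b_i$ is less than $L$.** All indices are quiet, so $c\ge0$ and $u\ge u_0$. By (I3), $z_{i^\circ}\ge2u$ and $M\ge u$. By quietness and (6),
$$w(U_{ij})\le\omega^{1/6}u\,\omega^{L-1}\le\omega^{-1/6}mu. \tag{17}$$

*No minor check is asked.* By (17), $M\le mu$. So (14) gives a check of balance at least $M/2$. By (12) and (15), a minor check has balance at most $5M/m<M/2-1$.

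*No $C_{ij}$ is asked.* If $z_i<u$, then $\mathrm{bal}(C_{ij})<u+w(O)<2u-1$, whereas $\mathrm{bal}(B_{i^\circ})\ge2u$.

Suppose instead that $z_i\ge u$. Since $B_i=V_{i0}\cup U_{i1}\cup U_{i2}$, quietness gives
$$w(V_{i0})\ge\frac{u}{1+2\omega^{1/6}}\ge w(O)+1.$$
Also $w(S_i)\ge w(F)>w(U_{ij})+1$ by (17). Then (16) gives $s(B_i)>s(C_{ij})+1$.

By Lemma 4, the check asked is therefore some $B_i$ or a remains check. No $c_{ij}$ changes, so (I2) is preserved. Invariant (I3) is preserved because $i^\circ$ is lucky.

For (I1), let $a$ be the index of the check asked and put $\lambda=3+\tau/u_0$. Suppose that some $a'\ne a$ has $z_{a'}>\lambda u$. Then $z_a\le\lambda u$, so the check asked has balance at most $\lambda u$. By (14), $\min\{z_{a'},mu/2\}\le\lambda u+1$. Hence $z_{a'}\le(\lambda+1/u_0)u$. So after the round, only $z_a/u$ can exceed the new threshold.

**Case B: some $b_i$ is at least $L$.** Then $z_i\ge w(V_{i0})\ge\omega^{1/3}mu$. By (I1), $z_a\le4u$ for all $a\ne i$. In particular, every other $i'\in[k]$ has $b_{i'}<L$, so it is quiet and $c_{i'}\ge0$. Therefore
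$$w(U_i)\ge u_0\,\omega^{b_i+c-c_i}\ge mu_0. \tag{18}$$
Also $w(F)\le w(S_i)\le(m+4k+4J)u$. Thus $w(S_i)=(1+o(1))mu$, and
$$w(V_{i0})\ge u\,\omega^L\ge\omega^{1/6}w(S_i). \tag{19}$$
The stage has not ended, so $c_i>-J$ and some $j_0\in[J]$ has $c_{ij_0}\ge0$. By (6), (12), (13) and (18),
$$w(V_{ij_0})\ge\frac{w(U_i)}{2J^2}\ge w(O)+1. \tag{20}$$

*The check asked has index $i$.* The check $C_{ij_0}$ separates $V_{ij_0}$ from $U_i$. Together with (14), this shows that the maximum balance is at least
$$b^*=\max\Big\{\frac{mu}2,\ \frac{w(U_i)}{2J^2}\Big\}\ge u_0.$$
A check of another index has balance at most $4u+w(O)$. A minor check has balance at most $4\max\{w(U_i),4u\}/m+w(O)$. Both bounds are $o(b^*)$, because $J^2=o(m)$ and $w(O)\le u_0/m$. So the check asked has index $i$, and (I1) is preserved.

*If it is some $C_{ij}$,* then $b_i\ge L$ still holds, so (I2) is preserved. If $i=i^\circ$, then $c_i$ stays at most $0$ because $i^\circ$ is lucky. So (I3) is preserved.

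*If it is $B_i$,* then the product in (16) is at least $-1$ for every $j$. For $j=j_0$, its second factor is at least $1$ by (20). Hence
$$w(U_i)\le w(U_{ij_0})\le w(S_i)+1. \tag{21}$$
By (18), $w(S_i)\ge mu_0-1$, which tends to infinity. So (19) gives
$$w(V_{i0})>w(S_i)+1\ge w(O)+1.$$
The second factor in (16) is thus at least $1$ for every $j$. It follows that $w(U_{ij})\le w(S_i)+1<w(V_{i0})$ for every $j$. Hence $i$ is quiet. It remains quiet after the round, so (I2) is preserved.

Moreover $i\ne i^\circ$. Otherwise $c_i\le0$, so $w(U_i)\ge w(V_{i0})>w(S_i)+1$, which contradicts (21). Thus (I3) is preserved, and the induction is complete.

**The end of the stage.** Own checks and remains checks do not meet $O$, and the next outside set is contained in $O$. This gives (P1).

The stage can end only in Case B, on a check $C_{ij}$. The weights in $U_i$ have then been multiplied by $\omega^{b_i+c-c_i}\ge\omega^L$. This gives (P2).

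The newly discarded candidates form $S_i\cup V_{i0}$. The last check scales these two sets equally, so $w(S_i)\le w(V_{i0})$ by (19). Since $c_i=-J$, (13), (E1) and (11) give
$$w(V_{i0})\le\omega^{-J}w(U_i)\le\omega^{-J}n^{1+2/\theta}\le\omega^{-J/2}.$$
This gives (P3). $\square$

### A.7 Completing the proofs

*Proof of Theorem 3.* The size claims and property 1 were proved in Appendix A.3. Let the target be $G^\circ$. By Lemmas 2 and 5 and induction over the stages, with probability at least $1-3/n$, each of the first $T$ checks avoids the current set $O$. That set contains $\mathcal H$, because $t\le T$.

On a check that avoids $\mathcal H$, all members of $\mathcal H$ predict $0$. A transcript consisting of such checks therefore has the same probability under every target in $\mathcal H$. So the same probability bound holds for all these targets. By (11), $T\ge n^{1-\theta-\varepsilon}$. $\square$

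*Proof of Theorem 1.* Theorem 2 with $\delta=1/4$, together with $1\le\mathrm{OPT}_0\le\mathrm{OPT}_\eta$, gives
$$1\le\mathcal R(n)=O\big(n^{\max\{0,1-\theta\}}\ln^2n\big).$$
This settles the case $\theta\ge1$.

Let $\theta<1$ and take an instance from Theorem 3. At any budget up to $n_D^{1-\theta-\varepsilon}$, the transcripts under two different targets in $\mathcal H$ have total variation distance at most $3/n_D$. The two signatures cannot both be identified with probability $3/4$. Hence $\mathcal R(n_D)\ge n_D^{1-\theta-\varepsilon-o(1)}$.

Since $\mathcal R$ is nondecreasing and $\ln n_{D+1}/\ln n_D\to1$, we obtain $\liminf\ln\mathcal R(n)/\ln n\ge1-\theta-\varepsilon$. Let $\varepsilon\to0$. $\square$

*Proof of Corollary 2.* Use a source variable, one variable $x_q$ for each check $q$, and variables $y_1,\dots,y_{n^2}$. The DAG of the $i$-th candidate has an edge from the source to $x_q$ exactly when that candidate lies in $q$. It also has the path $y_1\to\dots\to y_{n^2}$ and the shortcut $y_1\to y_{i+2}$. These DAGs are distinct.

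Reachability from the source to $x_q$ reproduces the check $q$. Every other reachability question has the same answer in all the DAGs, so asking it leaves the posterior unchanged. At most $n$ of the at least $n^2(n^2-1)$ ordered pairs are informative. Uniform exploration selects one of them within $T\le n$ rounds with probability at most $1/n$. Outside this event, the greedy rounds can be coupled to a run of Algorithm 1, and Theorem 3 applies. $\square$
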